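# Grouped Direct Fidelity Estimation as a Conditional Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct fidelity estimation compares a laboratory state with a pure target by measuring randomly chosen Pauli strings. Barberà-Rodríguez, Navarro and Zambrano proposed sampling commuting groups of strings, and gave guarantees on the accuracy, cost and variance of the resulting estimator. We give a shorter proof for the same protocol, with the same constants. Both the observable that the grouped protocol measures and the scale that fixes its number of shots are conditional expectations of their ungrouped counterparts. All the required bounds on groups are therefore inherited from single strings. The variance comparison, previously derived as an approximation for large shot counts, now comes with an explicit error term. An example shows that this term cannot be omitted.

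## 1 Introduction

Certifying a quantum device often comes down to estimating the fidelity of a prepared state with a pure target. Direct fidelity estimation (DFE) does this by importance sampling of Pauli strings [1, 2]. At fixed accuracy and confidence, its expected cost is $\mathcal O(d)$ copies in dimension $d$. Its analysis uses Chebyshev's inequality for the choice of strings and Hoeffding's inequality for the shot noise, a division that recent refinements retain [3].

Commuting strings can be read from the same copy, which helps in estimating observables when shots are allocated suitably [4, 5]. Barberà-Rodríguez, Navarro and Zambrano [6] brought this idea to DFE. Their proof bounds the second moment, the range and the cost of the grouped estimator by three separate norm estimates. It then compares variances through an expansion over pairs of shots and pairs of strings. The later extension to channels [7] uses the same three estimates. Other sampling weights allow an analysis by Hoeffding's inequality alone [8, 9], and other protocols need fewer copies [10], but those results concern different estimators.

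Here we derive the guarantees of Ref. [6] from one observation: grouping is averaging over the sampled string, conditioned on its group. This replaces the three norm estimates and removes the variance expansion. Improving an estimator by conditioning is the classical idea of Rao and Blackwell [11]. What makes it effective here is that the shot allocation of Ref. [6] arises from the same conditioning. We keep the Chebyshev–Hoeffding step of Ref. [1], and we use the law of total variance, as is standard for randomized measurements [12]. No result of Refs. [1, 6, 7] is assumed.

Section 2 states the protocols and the guarantees, and Section 3 contains the whole proof. Section 4 gives two applications and Section 5 concludes. Appendix A, which the proof does not use, shows that two stronger readings of the variance comparison are false.

## 2 Preliminaries

### 2.1 Direct fidelity estimation

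Let $\rho$ be a pure state and $\sigma$ an arbitrary state of $n$ qubits, and put $d=2^n$. For a Pauli string $P$, write

$$
a_P=\mathrm{Tr}(\sigma P)/\sqrt d,\qquad b_P=\mathrm{Tr}(\rho P)/\sqrt d,
$$

and let $S=\{P:b_P\ne0\}$. Orthogonality of the strings gives

$$
F:=\mathrm{Tr}(\rho\sigma)=\sum_{P\in S}a_Pb_P,\qquad \sum_{P\in S}b_P^2=1,\qquad \sum_{P\in S}a_P^2\le\mathrm{Tr}(\sigma^2)\le1. \tag{1}
$$

Fix $\epsilon>0$ and $0<\delta<1$, and set

$$
\ell=\left\lceil\frac1{\epsilon^2\delta}\right\rceil,\qquad \kappa=\frac{\ell\epsilon^2}{2\ln(2/\delta)}.
$$

Standard DFE consists of $\ell$ independent rounds of the following form.

1. Draw $P\in S$ with probability $b_P^2$.
2. Measure $P$ on $\hat m_P=\lceil 1/(\kappa d\,b_P^2)\rceil$ copies of $\sigma$.
3. Give each outcome $c=\pm1$ the score $c/(\sqrt d\,b_P)$, and average the scores.

The estimator $\hat Y$ is the mean of the $\ell$ round averages.

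### 2.2 Grouping Pauli operators

Take any partition of $S$ into groups $G_1,\dots,G_g$ of mutually commuting strings. This covers both qubit-wise and full commutativity. Let $\mathbf b_k=(b_P)_{P\in G_k}$, with Euclidean norm $\|\mathbf b_k\|$ and $1$-norm $\|\mathbf b_k\|_1$. A round of the protocol of Ref. [6] runs as follows.

1. Draw $k$ with probability $\|\mathbf b_k\|^2$.
2. Measure the strings of $G_k$ jointly on $m_k=\lceil\|\mathbf b_k\|_1^2/(\kappa d\|\mathbf b_k\|^4)\rceil$ copies of $\sigma$.
3. Give each outcome $(c_P)_{P\in G_k}$ the score $\sum_{P\in G_k}b_Pc_P/(\sqrt d\|\mathbf b_k\|^2)$, and average the scores.

Let $\tilde Y$ be the mean of $\ell$ independent round averages, and let $N$ be the total number of copies used.

**Theorem.** *The following hold for every $\rho$, $\sigma$ and grouping as above.*

*(i) Accuracy. The estimator is unbiased, and $\Pr(|\tilde Y-F|\ge2\epsilon)\le2\delta$.*

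*(ii) Cost. The expected number of copies satisfies*

$$
\begin{aligned}
\mathbb E N&\le \ell+\frac{2\ln(2/\delta)}{d\epsilon^2}\sum_{k=1}^g\frac{\|\mathbf b_k\|_1^2}{\|\mathbf b_k\|^2}\\
&\le \ell+\frac{2\ln(2/\delta)}{d\epsilon^2}\,|S|
\;\le\; 1+\frac1{\epsilon^2\delta}+\frac{2d}{\epsilon^2}\ln\frac2\delta .
\end{aligned}
$$

*(iii) Variance. Let $\eta=\sum_{P\in S}b_P^2/\hat m_P$ be the mean reciprocal shot count of standard DFE. Then*

$$
\bigl(1-\eta-\sqrt{\eta/\kappa}\,\bigr)\operatorname{Var}\tilde Y\le\operatorname{Var}\hat Y .
$$

*In particular, $\operatorname{Var}\tilde Y\le(1+o(1))\operatorname{Var}\hat Y$ in the limit of large shot counts, $\eta\to0$.*

Parts (i) and (ii) are the guarantees in Eqs. (21)–(24) of Ref. [6]. Appendix B of that work neglects the rounding of the shot counts in both protocols, and states the variance comparison in the limit where these counts are large. Part (iii) is that statement with the error made explicit. It needs large counts only for standard DFE, and only for most sampled strings. For example, if $\hat m_P\ge M$ for every non-identity $P\in S$, then $\eta\le1/M+1/d$.

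## 3 Method

Draw $P$ with probability $b_P^2$, and consider the random observable

$$
O=\frac{P}{\sqrt d\,b_P},\qquad\text{with}\qquad x=\mathrm{Tr}(\sigma O)=\frac{a_P}{b_P},\qquad r=\|O\|_\infty=\frac1{\sqrt d\,|b_P|}.
$$

Standard DFE measures $O$ on $\hat m=\lceil r^2/\kappa\rceil$ copies. By Eq. (1) and the definition of $r$,

$$
\mathbb Ex=F,\qquad \mathbb Ex^2\le1,\qquad \mathbb Er^2=|S|/d. \tag{2}
$$

The index $k$ of the group containing $P$ has distribution $\|\mathbf b_k\|^2$, as in the grouped protocol. Let a bar denote conditional expectation given $k$, that is, the average over $G_k$ with weights $b_P^2/\|\mathbf b_k\|^2$. Then

$$
\bar O=\frac{\sum_{P\in G_k}b_PP}{\sqrt d\,\|\mathbf b_k\|^2},\qquad \bar r=\frac{\|\mathbf b_k\|_1}{\sqrt d\,\|\mathbf b_k\|^2}. \tag{3}
$$

Comparing with Section 2.2, we see that **the grouped protocol measures $\bar O$ on $m_k=\lceil\bar r^2/\kappa\rceil$ copies.**

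The relations $\mathrm{Tr}(\sigma O)=x$ and $-rI\le O\le rI$ survive averaging. Given $k$, each score therefore has mean $\bar x$ and lies in $[-\bar r,\bar r]$. Conditioning also preserves means and does not increase second moments, so

$$
\mathbb E\bar x=F,\qquad \operatorname{Var}\bar x\le\operatorname{Var}x\le1,\qquad \mathbb E\bar r^2\le\mathbb Er^2. \tag{4}
$$

Nothing more about the groups is needed.

**Accuracy.** Hoeffding's inequality [13] states that a sum of independent variables $T_j\in[-h_j,h_j]$ differs from its mean by at least $\epsilon$ with probability at most $2\exp(-\epsilon^2/(2\sum_jh_j^2))$.

Given the sampled groups $k_1,\dots,k_\ell$, the estimator $\tilde Y$ is such a sum, with mean $Y=\ell^{-1}\sum_i\bar x_{k_i}$ and

$$
\sum_jh_j^2=\sum_{i=1}^\ell m_{k_i}\Bigl(\frac{\bar r_{k_i}}{\ell\, m_{k_i}}\Bigr)^2\le\frac\kappa\ell .
$$

Hence $\Pr(|\tilde Y-Y|\ge\epsilon)\le2e^{-\ell\epsilon^2/(2\kappa)}=\delta$. By Eq. (4), $\mathbb E\tilde Y=\mathbb EY=F$, and Chebyshev's inequality gives $\Pr(|Y-F|\ge\epsilon)\le1/(\ell\epsilon^2)\le\delta$. Adding the two probabilities proves (i).

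**Cost.** By Eq. (4),

$$
\mathbb EN=\ell\,\mathbb E\lceil\bar r^2/\kappa\rceil\le\ell+\frac\ell\kappa\,\mathbb E\bar r^2\le\ell+\frac\ell\kappa\,\mathbb Er^2 .
$$

By Eqs. (2) and (3), these are the first two bounds of (ii). The third follows from $|S|\le d^2$ and the definition of $\ell$.

**Variance.** Given $k$, a round average has variance at most $\bar r^2/m_k\le\kappa$. The law of total variance and Eq. (4) give

$$
\ell\operatorname{Var}\tilde Y\le V:=\operatorname{Var}x+\kappa. \tag{5}
$$

Standard DFE nearly attains this bound. Its scores are exactly $\pm r$, so the same law gives

$$
\ell\operatorname{Var}\hat Y=\operatorname{Var}x+\mathbb E\frac{r^2-x^2}{\hat m}. \tag{6}
$$

We have $r^2\ge\kappa(\hat m-1)$ and $|x|\le r\le\sqrt{\kappa\hat m}$. Since $\eta=\mathbb E[1/\hat m]$, it follows that

$$
\mathbb E\frac{r^2}{\hat m}\ge\kappa(1-\eta),\qquad \mathbb E\frac{x^2}{\hat m}\le\sqrt\kappa\;\mathbb E\frac{|x|}{\sqrt{\hat m}}\le\sqrt{\kappa\eta},
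$$

where the last step is Cauchy–Schwarz with $\mathbb Ex^2\le1$. As $\kappa\le V$,

$$
\ell\operatorname{Var}\hat Y\ge V-\kappa\bigl(\eta+\sqrt{\eta/\kappa}\,\bigr)\ge\bigl(1-\eta-\sqrt{\eta/\kappa}\,\bigr)V.
$$

If the last bracket is nonnegative, Eq. (5) gives (iii). Otherwise (iii) is trivial. $\qquad\blacksquare$

## 4 Applications

**Haar-random targets.** These are the main example in Ref. [6], and they lie in the regime $\eta\to0$. Since $\hat m\ge r^2/\kappa$,

$$
\eta\le\kappa\,\mathbb E r^{-2}=\frac\kappa d\sum_P\mathrm{Tr}(\rho P)^4. \tag{7}
$$

For $P\ne I$, the weight of a Haar-random state on the $+1$ eigenspace of $P$ has the $\mathrm{Beta}(d/2,d/2)$ distribution. The fourth moment of $\mathrm{Tr}(\rho P)$ is therefore $3/((d+1)(d+3))$, and

$$
\mathbb E_{\rm Haar}\,\eta\le\frac\kappa d\Bigl(1+\frac{3(d-1)}{d+3}\Bigr)=\frac{4\kappa}{d+3}.
$$

For fixed $\epsilon$ and $\delta$, Markov's inequality gives $\eta\to0$ in probability as $d\to\infty$. Because $\eta$ depends on neither $\sigma$ nor the grouping, the variance comparison holds for all of them at once.

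**Overlapping groups.** The proof also applies when a string belongs to several commuting groups. After drawing $P$, choose one of its groups $k$ by any fixed random rule. Define $\bar O$ and $\bar r$ by conditioning on $k$, and measure $\bar O$ on $\lceil\bar r^2/\kappa\rceil$ copies. Only the explicit formulas for the law of $k$ and for Eq. (3) change. The theorem holds with the sum over groups in (ii) replaced by $d\,\mathbb E\bar r^2$.

## 5 Conclusions

Grouped DFE is obtained from standard DFE by replacing the pair $(O,r)$ with its conditional expectation. The Cauchy–Schwarz estimate in Eq. (9) of Ref. [6] and the norm comparison behind its Eq. (24) are then one fact, applied to $x$ and to $r$. The eigenbasis calculation and Hölder estimate in its Eqs. (12)–(16) reduce to averaging $\mathrm{Tr}(\sigma O)=x$ and $-rI\le O\le rI$. The grouped expansion in its Appendix B is replaced by Eq. (5), which holds whatever the correlations inside a group.

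These guarantees cover every grouping, including the trivial one. They do not quantify the large gains that Ref. [6] observes numerically for particular groupings.

## A Limits of the variance comparison

Covariances are known to make grouping harmful for some energy estimators [14]. We show that they also rule out two strengthenings of (iii). Throughout, $\epsilon$ and $\delta$ are fixed.

**Large shot counts for the groups alone do not suffice.** The main text of Ref. [6] phrases its hypothesis as $\|\mathbf b_k\|_1^2/\|\mathbf b_k\|^4\gg1$, while its appendix also uses the large-count approximation for standard DFE. An assumption on standard DFE is indeed needed.

Let $n\to\infty$ through even values, and put $\theta=d^{-1/4}$, $t=2\theta/\sqrt d$ and $K=1+t+\theta^2$. Take $\sigma=|0^n\rangle\langle0^n|$, and let $\rho$ project onto

$$
K^{-1/2}\bigl(|0\rangle^{\otimes n}+\theta\,|+\rangle^{\otimes n}\bigr).
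$$

This vector is real, so strings with an odd number of $\mathsf Y$ factors have zero expectation. Up to signs, which cancel in $O$, the other strings are $W_{uv}=\mathsf X^u\mathsf Z^v$ with $u,v\in\mathbb F_2^n$ and $u\cdot v=0$. Their expectations are

$$
\beta_{uv}=\mathrm{Tr}(\rho W_{uv})=\bigl(\mathbf 1_{u=0}+t+\theta^2\,\mathbf 1_{v=0}\bigr)/K>0 .
$$

The diagonal strings, those with $u=0$, have total sampling probability tending to $1$ and deterministic outcomes on $\sigma$. Also $F\to1$. Equation (6) then gives

$$
\ell\operatorname{Var}\hat Y\le1-F^2+\kappa\Pr(u\ne0)\longrightarrow0 .
$$

Let $u'$ be obtained from $u$ by exchanging coordinates $1\leftrightarrow2$, $3\leftrightarrow4$, and so on, so that $u\cdot u'=0$. For $u\neq0$, define the commuting group

$$
G_u=\{\mathsf Z^{u'}\}\cup\{W_{uv}:u\cdot v=0\},
$$

and add the identity to one of these groups. This partitions $S$.

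In each group, the diagonal $\beta$'s sum to some $c\le2$, and the off-diagonal ones sum to $s=(dt/2+\theta^2)/K\to\infty$. The sum $D$ of all their squares is at most $2+o(1)$. Thus $\bar r=(c+s)/D\to\infty$ uniformly over the groups. Both $m_k$ and $\|\mathbf b_k\|_1^2/\|\mathbf b_k\|^4=d\bar r^2$ tend to infinity for every group.

On the span of $|0^n\rangle$ and $|u\rangle$, the diagonal strings of $G_u$ act as the identity and all the others act as $\mathsf X^u$. The scores are therefore $(c\pm s)/D$ with equal probabilities, and their variance is $s^2/D^2=(1-o(1))\bar r^2$. Consequently,

$$
\ell\operatorname{Var}\tilde Y\ge(1-o(1))\,\kappa ,
$$

and the ratio $\operatorname{Var}\tilde Y/\operatorname{Var}\hat Y$ is unbounded.

This example also contradicts the last displayed inequality in Appendix B of Ref. [6], which bounds the second moment of a grouped round average by $\kappa(1-d\sum_Pa_P^2b_P^2)+\sum_Pa_P^2$. Here that expression tends to $1$, whereas the second moment tends to $1+\kappa$. The expansion there omits the products of distinct strings measured in the same shot. Its conclusion for large shot counts in both protocols is nevertheless correct, by (iii).

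**The error term cannot be omitted, however small $\eta$ is.** Fix an instance of the example with $\operatorname{Var}\tilde Y>\operatorname{Var}\hat Y$. Append $q$ qubits to both states, each with Bloch vector $(1,1,1)/\sqrt3$. Keep the groups $G_u\otimes I$, and make every other string a group by itself.

Single-string groups contribute equally to the second moments of the two protocols. For the old groups and their strings, the scores and shot counts are unchanged, while the sampling probabilities are multiplied by $2^{-q}$. Both estimators are unbiased, so $\operatorname{Var}\tilde Y-\operatorname{Var}\hat Y$ is multiplied by $2^{-q}$ and stays positive. On the other hand, each new qubit multiplies the right side of Eq. (7) by $(1+3/9)/2=2/3$, so $\eta\le\kappa(2/3)^q\to0$.
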